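\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}

\title{Multi-Objective Generalized Linear Bandits:\\
Optimal Dependence on the Number of Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax Pareto regret of multi-objective generalized linear bandits, in which each of $m$ objectives follows a generalized linear model in a $d$-dimensional arm. The known bounds are of order $d\sqrt T$ over $T$ rounds, as for a single objective. We show that the correct rate, up to logarithmic factors and for fixed model constants, is $\min\{T,\,d\sqrt{\rho T/m}+d\}$. Here $\rho\in[1,m]$ is the largest eigenvalue of the correlation matrix of the noise, which the learner need not know. Uncorrelated noise therefore reduces the leading term by a factor of $\sqrt m$, however strongly the objectives conflict. Our algorithm eliminates arms according to their average natural parameter, which it measures with an estimator of exponentially small bias. The bound adapts to the reward variances on the Pareto front. It is new even for one objective: on finite arm sets it reduces the lower-order term of logistic bandits from quadratic to linear in $d$. We also show that the faster rate is compatible with fair play on a Pareto front of margin $\gamma$ once $T$ is of order $m/\gamma^2$, and that this threshold is needed.
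\end{abstract}

\section{Introduction}
Many sequential decisions are judged by several criteria at once. Multi-objective bandits \citep{drugan2013} model this by letting every pull of an arm return a vector of rewards. An arm is charged the largest amount by which another arm beats it in all objectives simultaneously, and the sum of these charges is the Pareto regret.

\citet{lu2019} brought context vectors into this problem through the generalized linear model (GLM), and called the result multi-objective generalized linear bandits (MOGLB). Their main theorem bounds the Pareto regret by $\tilde O((L/\kappa)\,d\sqrt T)$, where $\kappa$ and $L$ bound the slopes of the link functions from below and above. A better bound follows from later work. Pareto regret never exceeds the regret in any one objective \citep{xu2023}, so one can run a modern single-objective algorithm \citep{abeille2021,lee2024,zhang2025} on objective $i$ and obtain
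\begin{equation}\label{eq:known}
\tilde O\Big(d\sqrt{\sigma_{i,*}^2T}+d^2/\kappa\Big),
\end{equation}
where $\sigma_{i,*}^2$ is the variance of that objective at its best arm. Neither bound improves as more objectives are observed.

There is reason to expect an improvement. An arm with Pareto gap $\Delta$ loses at least $\Delta$ in \emph{every} objective, so each pull carries $m$ pieces of evidence against it. With linear links one can exploit this by averaging the rewards. With nonlinear links the average reward is no longer a GLM. One can average $m$ fitted parameter vectors instead, but this reduces their variance and leaves their bias.

We remove the bias with an estimator built on the Taylor series of the inverse link, and combine it with phased elimination. On any compact arm set, the resulting Pareto regret is
\[
O\Big(\sqrt{\rho\,v_*\,d\,(d+\log\log T)\,T}\Big)+\tilde O\Big(\frac{d}{\kappa}+\frac{\rho\,d^2}{m\kappa}\Big),
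\qquad
v_*=\sup_{x\text{ Pareto optimal}}\Big(\sum_{i=1}^m\frac1{\sigma_i^2(x)}\Big)^{-1},
\]
for fixed confidence, reward range and dispersion. Here $\sigma_i^2(x)$ is the variance of objective $i$ at arm $x$, so $v_*=O(1/m)$. For uncorrelated objectives of comparable variance, this divides the first term of (\ref{eq:known}) by $\sqrt m$ and the second by $\min\{m,d\}$, up to logarithms. We prove lower bounds showing that the joint dependence on $d,m,\rho$ and $T$ is optimal up to logarithms. On finite arm sets the bound becomes $\tilde O(\sqrt{\rho v_*dT}+d/\kappa)$, which for $m=1$ answers a question of \citet{mason2022}. Finally, \citet{lu2019} asked for a guarantee of fairness among Pareto optimal arms. We give one for finite arm sets and show how it trades off against the faster rate.

\section{Related Work}
We discuss earlier results on generalized linear bandits and on multi-objective bandits, and then the sources of our tools.

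\subsection{Generalized Linear Bandits}
\citet{filippi2010} proved the first regret bound for this model, with a factor $1/\kappa$ in the leading term. \citet{faury2020} moved this factor to a lower-order term for the logit model, and \citet{abeille2021} obtained (\ref{eq:known}) with a lower bound matching its leading term. Extensions to other GLMs are due to \citet{sawarni2024}, \citet{lee2024} and \citet{zhang2025}. For linear rewards on a fixed compact arm set, a recent preprint \citep{elim2026} shows that elimination achieves expected regret $O(d\sqrt T)$ with no logarithmic factor.

For the logit model on a finite arm set, \citet{mason2022} obtained $\tilde O(\sqrt{\sigma_{1,*}^2dT}+d^2/\kappa)$. They asked whether the $d^2$ is intrinsic, argued that the bias of maximum likelihood may force it, and conjectured that a bias-corrected estimator reaches $d^{4/3}$. \citet{bae2026} treat changing finite arm sets, also with a lower-order term that is superlinear in $d$.

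\subsection{Multi-Objective Bandits}
Pareto regret and scalarized algorithms go back to \citet{drugan2013}. The work closest to ours is that of \citet{lu2019}. For linear rewards, \citet{park2025} analyzed Thompson sampling and obtained $\tilde O(d^{3/2}\sqrt T)$. Without contexts, \citet{guan2026a} showed that the gap-dependent Pareto regret is no worse than the regret of the easiest objective, and \citet{xu2023} and \citet{guan2026b} studied adversarial rewards. In Gaussian best-arm identification, \citet{xue2026} showed that evidence can accumulate across objectives and save a factor of up to $m$ in sample complexity. Our gain has the same statistical origin, but concerns regret, nonlinear links and unknown correlations. Identification of the whole Pareto front was studied by \citet{auer2016}. \citet{xu2026} proved guarantees of balanced sampling, without contexts, under a margin condition like the one we use.

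\subsection{Experimental Design and Bias Correction}
Phased elimination with an experimental design is standard \citep{lattimore2020}, and \citet{ezer2026} combined it with variance estimation. Our design is a volumetric spanner \citep{hazan2016}, obtained by the exchange argument of \citet{bhaskara2023}. Correcting bias by estimating the terms of a Taylor series from split samples is a known method in functional estimation; see \citet{jiao2020}. What we add is a version whose variance reflects the correlations between objectives, a test that adapts to these correlations, and a comparison between Pareto gaps and natural parameters.

\section{Pooling Objectives in Generalized Linear Bandits}
This section sets up the notation and the model, gives the algorithm, and states the results.

\subsection{Notation}
Superscripts index the components of a reward vector, $\|\cdot\|$ is the Euclidean norm, $V^+$ is the pseudo-inverse of $V$, and $[n]=\{1,\dots,n\}$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences. The notation $\tilde O$ hides powers of $\log(mdT/(\nu\delta))$, with $\nu$ defined below. In statements about finite arm sets it also hides powers of $\log|\X|$.

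\subsection{Learning Model}
\subsubsection{Problem Formulation}
We use the model of \citet{lu2019}. The arm set $\X\subset\R^d$ is compact. Pulling $x$ returns an independent draw $y\in\R^m$ from a fixed distribution attached to $x$. The marginal of $y^i$ has density proportional to $\exp(y^i\theta_i^\top x/\tau_i)$ with respect to a known measure, where $\tau_i>0$ is known and $\theta_i\in\R^d$ is not. Its mean is $\mu_x^i=\mu_i(\theta_i^\top x)$, where $\mu_i$ is the link function, and its variance is $\sigma_i^2(x)=\tau_i\mu_i'(\theta_i^\top x)$. The dependence between the components of $y$ is arbitrary and unknown. The constants in the following assumptions are known.

\begin{assumption}
$\|\theta_i\|\le D$ for all $i\in[m]$, and $\|x\|\le1$ for all $x\in\X$.
\end{assumption}
\begin{assumption}
$\mu_i'\ge\kappa>0$ on $[-D,D]$ for all $i\in[m]$.
\end{assumption}
\begin{assumption}
Each objective takes its values in an interval of length $B$.
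\end{assumption}

Put $\nu=\kappa\min_i\tau_i/B^2$. In the logit model, $B=\tau_i=1$ and $\nu=\kappa$. We use the exponential-family form above, and not only the formula for the mean. Non-canonical links such as the probit, which appears in the experiments of \citet{lu2019}, are therefore not covered.

The algorithm and the proofs use \emph{normalized units}: replace $y$ by $y/B$ and $\theta_i$ by $B\theta_i/\tau_i$, and redefine $\mu_i$ accordingly. Then $B=\tau_i=1$, $\|\theta_i\|\le D_i\coloneqq BD/\tau_i$ (computed in the original units), and $\mu_i'\ge\nu$ on $[-D_i,D_i]$. Since rewards are bounded, each family is defined for every real natural parameter. The derivatives $\mu_i'$ and $\mu_i''$ are its second and third central moments, so \citep[cf.][]{sawarni2024}
\begin{equation}\label{eq:sc}
0<\mu_i'\le\tfrac14,\qquad|\mu_i''|\le\mu_i'.
\end{equation}
In particular, the variance $\mu_i'\circ\mu_i^{-1}$ is a $1$-Lipschitz function of the mean.

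\subsubsection{Performance Metric}
\begin{definition}[Pareto front and Pareto regret]
An arm $x'$ dominates $x$ if $\mu_{x'}^i\ge\mu_x^i$ for all $i$, with strict inequality for some $i$. The Pareto front $\cO^*$ is the set of undominated arms. The Pareto gap of $x$ and the Pareto regret of the pulls $x_1,\dots,x_T$ are
\[
\Delta x=\max_{x'\in\X}\min_{i\in[m]}(\mu_{x'}^i-\mu_x^i),\qquad PR(T)=\sum_{t=1}^T\Delta x_t.
\]
\end{definition}
This is the metric of \citet{lu2019}, written in closed form. Our bounds involve two further quantities, neither of which is given to the learner.

\begin{definition}[Correlation index]
$\rho$ is the least number such that $\Var(a^\top y\mid x)\le\rho\sum_ia_i^2\sigma_i^2(x)$ for all $a\in\R^m$ and $x\in\X$.
\end{definition}
\begin{definition}[Pooled variance]
$v(x)=\big(\sum_i\sigma_i^{-2}(x)\big)^{-1}$ and $v_*=\sup_{x\in\cO^*}v(x)$.
\end{definition}
Every instance has $1\le\rho\le m$ and $\nu B^2/m\le v(x)\le B^2/(4m)$. If the objectives are pairwise uncorrelated given the arm, then $\rho=1$. This condition concerns only the noise and places no restriction on $\theta_1,\dots,\theta_m$.

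\subsection{Algorithm}
Algorithm \ref{alg} maximizes $\bar\theta^\top x$, where $\bar\theta=\frac1m\sum_i\theta_i$ in normalized units. A small change in the mean of objective $i$ changes its natural parameter by about $1/\sigma_i^2(x)$ times as much. Equal weights on the natural parameters thus act as inverse-variance weights on the rewards, at every arm at once. Given $T$ and $\delta\in(0,1)$, set
\[
H=\lceil\log_2 2T\rceil,\qquad
\Lambda=\Big\lceil4\log_2\frac{200\,mdT}{\nu\delta}\Big\rceil,\qquad
n_0=\lceil820\Lambda/\nu\rceil,\qquad n=\Lambda n_0 .
\]

We first explain how to measure $\bar\theta^\top x$ at one arm. A \emph{block} consists of $n_0$ pulls of $x$ and returns their average $\bar y$. A \emph{pilot} runs one block, projects $\bar y^i$ onto $[\mu_i(-D_i),\mu_i(D_i)]$ to obtain $\hat p_i$, and computes
\[
\hat\xi_i=\mu_i^{-1}(\hat p_i),\qquad
\hat\sigma_i^2=\mu_i'(\hat\xi_i),\qquad
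\hat v=\Big(\sum_i\hat\sigma_i^{-2}\Big)^{-1},\qquad
a_{i,k}=\frac{(\mu_i^{-1})^{(k)}(\hat p_i)}{k!}.
\]
After the pilot, a \emph{query} runs $\Lambda$ new blocks, so it costs $n$ pulls. For block $b\in[\Lambda]$, let $u_b^i$ be the projection of $\bar y_b^i-\hat p_i$ onto $[-\hat\sigma_i^2/8,\hat\sigma_i^2/8]$. The query returns
\begin{equation}\label{eq:query}
z^i=\hat\xi_i+\sum_{k=1}^\Lambda a_{i,k}\binom\Lambda k^{-1}\sum_{S\subseteq[\Lambda],\,|S|=k}\ \prod_{b\in S}u_b^i,
\qquad Z=\frac1m\sum_{i=1}^mz^i .
\end{equation}
This is the Taylor series of $\mu_i^{-1}$, with each power replaced by an average of products of independent factors. The inner sums are elementary symmetric polynomials and take $O(\Lambda^2)$ operations in total.

To pass from single arms to a compact set $\A$, we use a \emph{spanner}. This is a list $s_1,\dots,s_{2d}\in\A$, with repetitions allowed, that maximizes the determinant of $V=\sum_js_js_j^\top$ restricted to the span of $\A$.

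It remains to choose the number of queries without knowing $\rho$. The algorithm has two settings:
\[
\text{general: }\ \chi=1,\ \lambda=\log\frac{28dH}\delta;\qquad\quad
\text{finite $\X$: }\ \chi=0,\ \lambda=\log\frac{28dH|\X|}\delta .
\]
In both, let $h=\lambda+2\chi d$ and $\Phi(W)=\lambda\max_jW_j+\chi\sum_jW_j$ for $W\in\R_+^{2d}$. In a phase with target accuracy $\epsilon$, a guess $k\in[m]$ for $\rho$ assigns to $s_j$
\begin{equation}\label{eq:N}
N_j(k)=N_0+\Big\lceil\frac{10^5\,k\,h}{m^2\,n\,\hat v_j\,\epsilon^2}\Big\rceil
\quad\text{queries, where }N_0=\lceil40\lambda/\epsilon\rceil .
\end{equation}
Step 5 selects one guess for the whole spanner by testing the variance it would produce.

\begin{algorithm}[t]
\caption{Debiased elimination}\label{alg}
\begin{algorithmic}[1]
\STATE $\A_1=\X$
\FOR{$\ell=1,2,\dots$, with $\epsilon=\epsilon_\ell=2^{-\ell}$, stopping after $T$ pulls}
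\STATE Choose a spanner $s_1,\dots,s_{2d}$ of $\A_\ell$, and run a pilot at each $s_j$ to obtain $\hat v_j$
\STATE Make $N_0$ pairs of queries $(Z,Z')$ at each $s_j$, and let $\hat w_j$ be the average of $(Z-Z')^2/2$
\STATE Let $\hat k$ be the least $k\in[m]$ with $\Phi\big((\hat w_j/N_j(k))_j\big)\le\epsilon^2/100$, or $m$ if there is none
\STATE Make $N_j(\hat k)$ new queries at each $s_j$, and let $\bar Z_j$ be their average
\STATE $\hat\theta_\ell=V^+\sum_j\bar Z_js_j$
\STATE $\A_{\ell+1}=\{x\in\A_\ell:\hat\theta_\ell^\top x\ge\max_{x'\in\A_\ell}\hat\theta_\ell^\top x'-2\epsilon\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
Phase $H$ alone would take more than $T$ pulls, so no later phase begins. In the analysis we let the first $H$ phases run to completion. The first result bounds their error and their cost, in normalized units.

\begin{theorem}\label{thm:est}
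With probability at least $1-\delta$, every phase $\ell\le H$ satisfies
\[
|(\hat\theta_\ell-\bar\theta)^\top x|\le\epsilon_\ell\qquad\text{for all }x\in\A_\ell,
\]
and the number of pulls it makes for the $j$-th entry of its spanner is at most
\begin{equation}\label{eq:cost}
C\Big(\frac{n\lambda}{\epsilon_\ell}+\frac{\rho h}{m^2\,v(s_j)\,\epsilon_\ell^2}\Big).
\end{equation}
\end{theorem}

From this we derive the main result, stated in the original units.

\begin{theorem}\label{thm:main}
In either setting, with probability at least $1-\delta$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
PR(T)\le C\sqrt{\rho\,v_*\,d\,h\,T}+C\,\frac{B\,d\,H}{\nu}\Big(\lambda\Lambda^2+\frac{\rho h}m\Big).
\end{equation}
Here $h=O(d+\log(H/\delta))$ in the general setting, and $h=\log(28dH|\X|/\delta)$ in the finite setting.
\end{theorem}

Using $v_*\le B^2/(4m)$, $\rho\le m$, $PR(T)\le BT$ and $\min\{T,\rho d^2/m\}\le d\sqrt{\rho T/m}$, we obtain the following.

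\begin{corollary}\label{cor}
With probability at least $1-\delta$, the general setting gives, for fixed $B$ and $\nu$,
\[
PR(T)=\tilde O\big(\min\{T,\ d\sqrt{\rho T/m}+d\}\big).
\]
With the same probability, the finite setting gives $PR(T)=\tilde O\big(\sqrt{\rho v_*dT}+Bd/\nu\big)$.
\end{corollary}

\paragraph{Remark.} Discarding objectives can only increase Pareto gaps. One may therefore run the algorithm on any nonempty subset of the objectives, and (\ref{eq:main}) holds with the $m,\rho,v_*$ of the reduced problem. The subset $\{i\}$ has $\rho v_*=\sigma_{i,*}^2$ and recovers (\ref{eq:known}), with at most a factor $\sqrt{\log\log T}$ in the leading term at fixed $\delta$. On a finite arm set it gives the lower-order term $\tilde O(d/\kappa)$ for logistic bandits. This improves on both the $d^2$ proved and the $d^{4/3}$ conjectured by \citet{mason2022}.

\medskip
The next theorem shows that the pooled variance is the right quantity for independent objectives, and that the first rate in Corollary \ref{cor} is minimax optimal up to logarithms. (Taking $\delta=1/(2T)$ turns the upper bounds into bounds in expectation.)

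\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $m,T\ge1$, and fix any algorithm.
\begin{enumerate}
\item[(a)] Take any $m$ families in normalized units, and any numbers $|\xi_i|\le D_i/2$. Put $\sigma_i^2=\mu_i'(\xi_i)$, $v_0=(\sum_i\sigma_i^{-2})^{-1}$ and $\alpha_0=\frac12\min_i\sigma_i^2\min\{1,D_i\}$. Some instance with independent objectives and $v_0/2\le v_*\le2v_0$ has
\[
\E\,PR(T)\ge c\min\{\alpha_0T,\ d\sqrt{v_0T}\}.
\]
\item[(b)] For $D\ge1$ and any $r\in[1,m]$, some logit instance with $\rho\le r$ has
\[
\E\,PR(T)\ge c\min\{T,\ d\sqrt{rT/m}+d\}.
\]
\end{enumerate}
\end{theorem}

Algorithm \ref{alg} may discard Pareto optimal arms, whereas \citet{lu2019} also wished to play all of them equally often. The last theorem says when both goals can be met. For finite $\X$, in normalized units, define the \emph{margin} $\gamma$ as the smallest of the following: $1$, the gaps $\Delta x$ for $x\notin\cO^*$, and the values $\max_i(\mu_x^i-\mu_{x'}^i)$ for distinct $x,x'\in\cO^*$.

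\begin{theorem}\label{thm:fair}
Let $\X$ be finite and $\lambda'=\log(4m|\X|H/\delta)$.
\begin{enumerate}
\item[(a)] A variant of Algorithm \ref{alg}, which does not know $\gamma$, has both of the following properties with probability at least $1-2\delta$. It satisfies (\ref{eq:main}). If $\gamma>0$ and $T\ge C\,m\,d\,\lambda'^2\Lambda^4/(\nu^3\gamma^2)$, then after at most $Cd\lambda'\Lambda^2/(\nu\gamma^2)$ rounds it draws every arm uniformly from $\cO^*$.
\item[(b)] Let $m\ge2$, $D\ge1$ and $\X=\{e_1,e_2\}$. Suppose an algorithm has $\E\,PR(T)\le\Gamma\sqrt{T/m}$ on all logit instances with independent objectives. For each $\gamma\in(0,1/10]$ there is such an instance, with margin $\gamma$ and $\cO^*=\X$, on which the expected fraction of pulls given to $e_2$ is at most
\[
\frac{\Gamma}{\gamma\sqrt{mT}}+\sqrt{8\Gamma\gamma}\,\Big(\frac Tm\Big)^{1/4}.
\]
\end{enumerate}
\end{theorem}

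\paragraph{Remark.} The fraction in (b) is close to zero when $\Gamma^2/(m\gamma^2)\ll T\ll m/(\Gamma^2\gamma^2)$. The factor $m/\gamma^2$ in (a) is thus necessary, up to logarithms, for any algorithm that attains our rate.

\section{Analysis}
We prove the four theorems in order, working in normalized units.

\subsection{Proof of Theorem \ref{thm:est}}
We use the Efron--Stein inequality and the following three tail bounds. For the first two, see \citet{boucheron2013}.
\begin{itemize}
\item \emph{Bernstein.} Let $S$ be a sum of independent centered variables bounded in absolute value by $b$, with $\Var S\le s^2$. Then $\Pr(|S|>t)\le2\exp(-t^2/(2s^2+2bt/3))$. Hence $|S|\le\sqrt{2s^2\lambda}+2b\lambda/3$ with probability at least $1-2e^{-\lambda}$.
\item \emph{Chernoff.} Let $S$ be a sum of independent variables in $[0,b]$. Then $\E e^{\pm S/b}\le\exp((e^{\pm1}-1)\E S/b)$. Hence $S\le2\E S+2b\lambda$ and $\E S\le2S+2b\lambda$ both hold with probability at least $1-2e^{-\lambda}$.
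\item \emph{\citet[Theorem 1.1]{klein2005}.} Let $Y=\sup_f\sum_tf_t(X_t)$ over a countable class, where the $X_t$ are independent, $\E f_t(X_t)=0$, $|f_t|\le b$, and every sum has variance at most $s^2$. Then $\Pr(Y\ge\E Y+u)\le\exp(-u^2/(2s^2+4b\E Y+3bu))$. Hence $Y\le2\E Y+\sqrt{2s^2\lambda}+4b\lambda$ with probability at least $1-e^{-\lambda}$.
\end{itemize}

The first lemma shows that the inverse link is analytic on a disc whose radius is proportional to the variance.

\begin{lemma}\label{lem:taylor}
Let $\mu$ be one of the links, $\xi\in\R$, $p=\mu(\xi)$, $\sigma^2=\mu'(\xi)$ and $a_k=(\mu^{-1})^{(k)}(p)/k!$. Then $|a_k|\le\frac12(4/\sigma^2)^k$ for $k\ge1$, and $\mu^{-1}(p+u)=\xi+\sum_{k\ge1}a_ku^k$ for real $|u|<\sigma^2/4$.
\end{lemma}
\begin{proof}
Let $y$ have natural parameter $\xi$ and put $\eta=y-p$, so that $|\eta|\le1$. Define $M(z)=\E[\eta e^{z\eta}]/\E[e^{z\eta}]$. For real $z$ we have $M(z)=\mu(\xi+z)-p$. For complex $|z|\le1/2$,
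\[
|e^{z\eta}-1-z\eta|\le(e^{1/2}-3/2)\eta^2\le0.15\eta^2 .
\]
Thus $M(z)=(\sigma^2z+r_1)/(1+r_0)$ with $|r_0|,|r_1|\le0.15\sigma^2\le0.0375$. So $M$ is holomorphic near this disc, and
\[
|M(z)-\sigma^2z|=\frac{|r_1-\sigma^2zr_0|}{|1+r_0|}\le\frac{0.15+0.01875}{0.9625}\,\sigma^2<\frac{\sigma^2}4 .
\]
Let $u$ be complex with $|u|<\sigma^2/4$. On $|z|=1/2$ we get $|M(z)-u-\sigma^2z|<|\sigma^2z|$. By Rouch\'e's theorem, $M(z)=u$ has exactly one solution $\psi(u)$ in $|z|<1/2$, and it is simple. The inverse function theorem shows that $\psi$ is holomorphic. For real $u$, uniqueness and conjugation symmetry make $\psi(u)$ real, so $\psi(u)=\mu^{-1}(p+u)-\xi$. Since $|\psi|<1/2$, Cauchy's estimates give the bound on $a_k$.
\end{proof}

Fix an arm $x$, and write $p_i=\mu_x^i$ and $\sigma_i^2=\sigma_i^2(x)\ge\nu$. By Bernstein's inequality, every block satisfies
\begin{equation}\label{eq:block}
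\Pr\big(|\bar y^i-p_i|>\sigma_i^2/20\big)\le2e^{-n_0\sigma_i^2/820}\le2e^{-\Lambda}.
\end{equation}
Call a pilot \emph{good} if $|\hat p_i-p_i|\le\sigma_i^2/20$ for all $i$. Since the variance is $1$-Lipschitz in the mean, a good pilot has $\hat\sigma_i^2/\sigma_i^2\in[0.95,1.05]$, and so $\hat v\le1.05\,v(x)$.

Put $Q=200mdT/(\nu\delta)$, so that $2^\Lambda\ge Q^4$. The choice of $\Lambda$ gives
\begin{equation}\label{eq:Lambda}
4mdHe^{-\Lambda}\le\frac\delta2,\qquad
\frac{17\cdot2^{-\Lambda}}\nu\le\frac1{8T\sqrt{2d}},\qquad
\frac{2me^{-\Lambda}}\nu\le\frac1{n_0}.
\end{equation}
The first two follow from $2^\Lambda\ge Q$ and $H\le2T$. The third follows from $2mn_0/\nu\le1642m\Lambda/\nu^2\le Q^2\Lambda\le e^\Lambda$. Projection does not increase the distance to $p_i$. By (\ref{eq:block}) and (\ref{eq:Lambda}), all $2dH$ pilots are therefore good with probability at least $1-\delta/2$.

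\begin{lemma}\label{lem:query}
Condition on a good pilot at $x$. Then each $z^i$, and hence $Z$, lies in a fixed interval of length $1$, and
\[
|\E z^i-\theta_i^\top x|\le\frac1{8T\sqrt{2d}},\qquad
\Var Z\le\frac{324\,\rho}{m^2\,n\,v(x)},\qquad
\Var z^i\le\frac{324}{n\nu}.
\]
\end{lemma}
\begin{proof}
Let $\beta_i=\hat\sigma_i^2/8$. Then $\beta_i\ge\sigma_i^2/9$ and $\beta_i\ge\nu/8$. Lemma \ref{lem:taylor} gives
\begin{equation}\label{eq:coef}
|a_{i,k}|\beta_i^k\le2^{-k-1},\qquad\sum_{k\ge1}k|a_{i,k}|\beta_i^{k-1}\le1/\beta_i .
\end{equation}
The first inequality implies $|z^i-\hat\xi_i|\le1/2$. Let $\tilde u_b^i=\bar y_b^i-\hat p_i$. It equals $u_b^i$ unless the event in (\ref{eq:block}) occurs, and always $|u_b^i-\tilde u_b^i|\le1$. So the first and second moments of $|u_b^i-\tilde u_b^i|$ are at most $2e^{-\Lambda}$.

\emph{Bias.} Let $\psi_i(u)=\sum_{k\ge1}a_{i,k}u^k$. By Lemma \ref{lem:taylor} and the independence of the blocks,
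\[
\theta_i^\top x=\hat\xi_i+\psi_i(p_i-\hat p_i),\qquad
\E z^i=\hat\xi_i+\sum_{k=1}^\Lambda a_{i,k}(\E u_1^i)^k .
\]
The numbers $p_i-\hat p_i=\E\tilde u_1^i$ and $\E u_1^i$ lie in $[-\beta_i,\beta_i]$ and differ by at most $2e^{-\Lambda}$. By (\ref{eq:coef}), $\psi_i$ is $(8/\nu)$-Lipschitz on this interval, and its terms of degree above $\Lambda$ contribute at most $2^{-\Lambda-1}$. The bias is thus at most $17\cdot2^{-\Lambda}/\nu$, and (\ref{eq:Lambda}) applies.

\emph{Variance.} Fix all blocks except block $b$. Then $Z$ equals a constant plus $\sum_ic_iu_b^i$. A fraction $k/\Lambda$ of the $k$-subsets of $[\Lambda]$ contain $b$, so (\ref{eq:coef}) gives
\[
|c_i|\le\frac1{m\Lambda\beta_i}\le\frac9{m\Lambda\sigma_i^2},\qquad\text{and hence}\qquad
s^2\coloneqq\sum_ic_i^2\sigma_i^2\le\frac{81}{m^2\Lambda^2v(x)} .
\]
By the definition of $\rho$, the standard deviation of $\sum_ic_i\tilde u_b^i$ is at most $s\sqrt{\rho/n_0}$. By Minkowski's inequality, Cauchy--Schwarz and (\ref{eq:Lambda}), that of $\sum_ic_i(u_b^i-\tilde u_b^i)$ is at most
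\[
\sqrt{2e^{-\Lambda}}\sum_i|c_i|\le s\sqrt{2me^{-\Lambda}/\nu}\le s/\sqrt{n_0}.
\]
The conditional variance of $Z$ is therefore at most $4\rho s^2/n_0$. Summing over the $\Lambda$ blocks with the Efron--Stein inequality gives the bound on $\Var Z$. The same argument for objective $i$ alone gives $\Var z^i\le324/(n\sigma_i^2)$.
\end{proof}

The next lemma is known in substance \citep{hazan2016,bhaskara2023}. We include the short proof.

\begin{lemma}\label{lem:span}
Let $s_1,\dots,s_{2d}$ be a spanner of $\A$, and put $\alpha_j(x)=s_j^\top V^+x$. Every $x\in\A$ satisfies $x=\sum_j\alpha_j(x)s_j$ and $\|\alpha(x)\|\le1$.
\end{lemma}
\begin{proof}
Work in the span of $\A$, which we may assume is nonzero. There $V$ is invertible, which gives the identity, and $\|\alpha(x)\|^2=x^\top V^{-1}x$. Since $\sum_js_j^\top V^{-1}s_j\le d$, some $j$ has $s_j^\top V^{-1}s_j\le1/2$. Replacing $s_j$ by $x$ multiplies the determinant by
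\[
(1+x^\top V^{-1}x)(1-s_j^\top V^{-1}s_j)+(x^\top V^{-1}s_j)^2\ge\tfrac12(1+x^\top V^{-1}x).
\]
By maximality, this factor is at most $1$.
\end{proof}

Now fix a phase, and condition on the earlier phases and on good pilots in this one. Let $w_j$ be the variance of a query $Z$ at $s_j$. Put $W_j(k)=w_j/N_j(k)$ and $\hat W_j(k)=\hat w_j/N_j(k)$. Both are nonincreasing in $k$.

\begin{lemma}\label{lem:test}
With probability at least $1-12de^{-\lambda}$, we have $\hat k\le\lceil\rho\rceil$ and $\Phi(W(\hat k))\le\epsilon^2/40$.
\end{lemma}
\begin{proof}
Fix $k$. Each $\hat W_j(k)$ has mean $W_j(k)$. These $2d$ variables and their total are sums of independent terms in $[0,1/(2N_0^2)]$. Apply the Chernoff bound to all $2d+1$ of them, and note that $(\lambda+1)\lambda/N_0^2\le\epsilon^2/800$. With probability at least $1-6de^{-\lambda}$,
\begin{equation}\label{eq:two}
\Phi(\hat W(k))\le2\Phi(W(k))+\frac{\epsilon^2}{800},\qquad
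\Phi(W(k))\le2\Phi(\hat W(k))+\frac{\epsilon^2}{800}.
\end{equation}
We use (\ref{eq:two}) for two values of $k$, both determined by the conditioning.

The first is $k_+=\lceil\rho\rceil\le m$. Lemma \ref{lem:query} and (\ref{eq:N}) give
\[
\Phi(W(k_+))\le h\max_jW_j(k_+)\le\frac{324\cdot1.05}{10^5}\,\epsilon^2\le\frac{\epsilon^2}{250}.
\]
By (\ref{eq:two}), $k_+$ passes the test in Step 5, so $\hat k\le k_+$.

The second is the largest $k_-\in[m]$ with $\Phi(W(k_-))>\epsilon^2/40$. If there is none, we are done. Since $2/100+1/800<1/40$, (\ref{eq:two}) shows that $k_-$ fails the test. By monotonicity every smaller $k$ fails too, so $\hat k>k_-$.
\end{proof}

Condition also on the data of Step 4, and suppose the conclusion of Lemma \ref{lem:test} holds. Entry $j$ uses $n_0+n(2N_0+N_j(\hat k))$ pulls. Since $\hat k\le2\rho$ and $\hat v_j\ge0.95\,v(s_j)$, this proves (\ref{eq:cost}).

For the error, let $\zeta_j=\bar Z_j-\E\bar Z_j$ and $W=W(\hat k)$. Note that $\epsilon\ge2^{-H}\ge1/(4T)$. Lemmas \ref{lem:query} and \ref{lem:span} give, for $x\in\A_\ell$,
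\begin{equation}\label{eq:err}
|(\hat\theta_\ell-\bar\theta)^\top x|=\Big|\sum_j\alpha_j(x)(\bar Z_j-\bar\theta^\top s_j)\Big|
\le|\alpha(x)^\top\zeta|+\frac1{8T}\le|\alpha(x)^\top\zeta|+\frac\epsilon2 .
\end{equation}
For $\|\alpha\|\le1$, the variable $\alpha^\top\zeta$ is a sum of independent centered terms bounded by $1/N_0$, and its variance is at most $\max_jW_j$.

In the general setting, apply the Klein--Rio inequality to a countable dense set of unit vectors $\alpha$. With probability at least $1-e^{-\lambda}$,
\[
\|\zeta\|\le2\sqrt{\textstyle\sum_jW_j}+\sqrt{2\lambda\max_jW_j}+\frac{4\lambda}{N_0}
\le\sqrt{6\Phi(W)}+\frac\epsilon{10}\le\frac\epsilon2 .
\]
In the finite setting, apply Bernstein's inequality to each arm. With probability at least $1-2|\X|e^{-\lambda}$, every $x\in\A_\ell$ has $|\alpha(x)^\top\zeta|\le\sqrt{2\Phi(W)}+\lambda/N_0\le\epsilon/2$.

In both settings, a phase with good pilots fails with probability at most $\delta/(2H)$, by the choice of $\lambda$. A union bound over the phases and the pilots completes the proof. \qed

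\subsection{Proof of Theorem \ref{thm:main}}
Normalization divides both sides of (\ref{eq:main}) by $B$, so we may take $B=1$. Let $G(x)=\max_{x'\in\X}\bar\theta^\top(x'-x)$. We first compare this scalar gap with the Pareto gap.

\begin{lemma}\label{lem:gap}
Every arm has $\Delta x\le G(x)/4$. If $m\,v(x)G(x)<\nu/2$, then also
\[
\Delta x\le2m\,v(x)G(x)\qquad\text{and}\qquad v(x)\le\tfrac32v_* .
\]
\end{lemma}
\begin{proof}
Let $x'$ attain the maximum in the definition of $\Delta x$, and put $g_i=\theta_i^\top(x'-x)$. Then $\sum_ig_i\le mG(x)$. By (\ref{eq:sc}), $g_i\ge4\Delta x$ for every $i$, which gives the first claim.

Let $\Delta'=\min\{\Delta x,\nu\}$. The derivative of $\mu_i^{-1}$ is the reciprocal of the variance, and the variance is $1$-Lipschitz in the mean. Therefore
\[
g_i\ge\int_0^{\Delta'}\frac{du}{\sigma_i^2(x)+u}\ge\frac{\Delta'}{2\sigma_i^2(x)} .
\]
Summing over $i$ gives $\Delta'\le2m\,v(x)G(x)<\nu$. So $\Delta'=\Delta x$, and the second claim follows.

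Finally, let $x''$ maximize $\bar\theta^\top x''$ over the compact set of arms with $\theta_i^\top(x''-x)\ge0$ for all $i$. An arm dominating $x''$ would lie in this set and have a larger value, so $x''\in\cO^*$. By (\ref{eq:sc}), $1/\mu_i'$ is $(1/\nu)$-Lipschitz on $[-D_i,D_i]$. Hence
\[
\frac1{v_*}\le\frac1{v(x'')}\le\frac1{v(x)}+\frac1\nu\sum_i\theta_i^\top(x''-x)
\le\frac1{v(x)}+\frac{mG(x)}\nu\le\frac3{2v(x)} .\qedhere
\]
\end{proof}

Work on the event of Theorem \ref{thm:est}. By induction, a maximizer of $\bar\theta^\top x$ is never eliminated, and every $x\in\A_\ell$ with $\ell\ge2$ has $G(x)\le4\epsilon_{\ell-1}=8\epsilon_\ell$. Lemma \ref{lem:gap} gives $\Delta x\le2\epsilon_\ell$ on $\A_\ell$. This also holds for $\ell=1$, since $\Delta x\le1$.

Call an entry $s$ of the spanner in phase $\ell$ \emph{coarse} if $16m\,v(s)\epsilon_\ell\ge\nu$, and \emph{fine} otherwise. Multiplying (\ref{eq:cost}) by $2\epsilon_\ell$ shows that a coarse entry contributes at most $C(n\lambda+\rho h/(m\nu))$ to the regret. There are $2dH$ entries in all, so the coarse ones contribute at most
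\begin{equation}\label{eq:coarse}
CdH\Big(n\lambda+\frac{\rho h}{m\nu}\Big).
\end{equation}

Since $m\,v(s)\ge\nu$, fine entries occur only for $\ell\ge2$. They satisfy the hypothesis of Lemma \ref{lem:gap}, so
\[
\Delta s\le16m\,v(s)\epsilon_\ell\le24m\,v_*\epsilon_\ell .
\]
We bound their contribution in phase $\ell$ in two ways. It is at most $24mv_*\epsilon_\ell T$, because there are at most $T$ pulls. It is also at most $Cd\,(n\lambda+\rho h/(m\epsilon_\ell))$, because $v(s)$ cancels when the second term of (\ref{eq:cost}) is multiplied by $16m\,v(s)\epsilon_\ell$, and $m\,v(s)\le1/4$. For $a,b>0$, summing two geometric series gives $\sum_\ell\min\{a2^{-\ell},b2^\ell\}\le4\sqrt{ab}$. So the fine entries contribute at most
\begin{equation}\label{eq:fine}
CdHn\lambda+C\sum_\ell\min\Big\{mv_*T\epsilon_\ell,\ \frac{\rho dh}{m\epsilon_\ell}\Big\}
\le CdHn\lambda+C\sqrt{\rho v_*dhT}.
\end{equation}
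Adding (\ref{eq:coarse}) and (\ref{eq:fine}), and using $n\le821\Lambda^2/\nu$, proves (\ref{eq:main}). \qed

\subsection{Proof of Theorem \ref{thm:lower}}
(a) We adapt the hypercube argument for linear bandits \citep[Chapter 24]{lattimore2020}, perturbing each objective in inverse proportion to its variance. Let $q=d-1$ and $\alpha=\min\{\alpha_0,q\sqrt{v_0/(8T)}\}$. For $\omega\in\{\pm1\}^q$, define an arm and an instance with independent objectives by
\[
x_\omega=\frac1{\sqrt2}\Big(1,\frac\omega{\sqrt q}\Big),\qquad
\theta_{i,\omega}=\sqrt2\Big(\xi_i,\frac{\alpha\,\omega}{\sigma_i^2\sqrt q}\Big).
\]
Then $\|x_\omega\|=1$, $\|\theta_{i,\omega}\|\le D_i$, and $\theta_{i,\omega}^\top x_{\omega'}=\xi_i+\alpha\,\omega^\top\omega'/(q\sigma_i^2)$. These values are within $1/2$ of $\xi_i$. By (\ref{eq:sc}), $\sigma_i^2/2\le\mu_i'\le2\sigma_i^2$ on that range, so $v_0/2\le v_*\le2v_0$.

In instance $\omega$, comparison with $x_\omega$ shows that $\Delta x_{\omega'}$ is at least $\alpha/q$ times the Hamming distance between $\omega$ and $\omega'$. Now let two instances differ in one coordinate of $\omega$. The Kullback--Leibler divergence between two members of family $i$ is at most $\frac12\sup\mu_i'$ times the squared difference of their natural parameters, with the supremum taken between these parameters. By the chain rule, the divergence between the laws of the two histories is at most
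\[
T\sum_i\sigma_i^2\Big(\frac{2\alpha}{q\sigma_i^2}\Big)^2=\frac{4T\alpha^2}{q^2v_0}\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\omega$, each coordinate of each pulled arm is therefore wrong with probability at least $1/4$. The average Pareto regret is at least $\alpha T/4$, which proves (a).

(b) Split the objectives into $m'=\lceil m/\lfloor r\rfloor\rceil\le4m/r$ groups of size at most $r$. Let the objectives within a group be identical, and let different groups be independent. Then $\rho\le r$, and the problem is equivalent to one with $m'$ independent objectives. Part (a) with $\xi_i=0$ has $\alpha_0=1/8$ and $v_0=1/(4m')$. It gives the bound $c\min\{T,d\sqrt{rT/m}\}$.

Next take $\X=\{e_1,\dots,e_d\}$, independent objectives, and $\theta_i=e_J$ for all $i$, with $J$ uniform on $[d]$. Every arm other than $e_J$ has gap above $1/5$. Until $e_J$ is pulled, the observations have the same law as when all $\theta_i=0$. So with probability at least $1/2$, it is not pulled in the first $\min\{T,\lfloor d/2\rfloor\}$ rounds. This gives the bound $c\min\{T,d\}$. The larger of the two bounds proves (b). \qed

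\subsection{Proof of Theorem \ref{thm:fair}}
(a) We precede Algorithm \ref{alg} by an attempt to identify the front, in the spirit of \citet{auer2016}, and give this attempt a fixed regret budget. Let $\cO_1=\X$ and
\[
N'_\ell=\Big\lceil\frac{2\lambda'}{\epsilon_\ell}+\frac{10^5\lambda'}{n\nu\epsilon_\ell^2}\Big\rceil,\qquad
t_\ell=2d\,(n_0+nN'_\ell)\le\frac{Cd\lambda'\Lambda^2}{\nu\epsilon_\ell^2}.
\]
Stage $\ell=1,2,\dots$ proceeds as follows.
\begin{enumerate}
\item If $\ell>H$ or $\sum_{l\le\ell}2\epsilon_lt_l>\sqrt{\nu dT/m}$, run Algorithm \ref{alg} on $\X$ for all remaining rounds.
\item Otherwise, run a pilot and $N'_\ell$ queries at each entry $s_j$ of a spanner of $\cO_\ell$. This takes $t_\ell$ pulls. Put $\hat\theta_{\ell,i}=V^+\sum_j\bar z_j^is_j$, where $\bar z_j^i$ is the average of $z^i$ at $s_j$.
\item Form $\cO_{\ell+1}$ by removing each $x$ for which some $x'\in\cO_\ell$ has $\min_i\hat\theta_{\ell,i}^\top(x'-x)>2\epsilon_\ell$.
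\item If $\max_i\hat\theta_{\ell,i}^\top(x-x')>2\epsilon_\ell$ for all ordered pairs of distinct $x,x'\in\cO_{\ell+1}$, sample uniformly from $\cO_{\ell+1}$ in all remaining rounds.
\end{enumerate}

Suppose the pilots are good. By Lemma \ref{lem:query}, Bernstein's inequality and the decomposition in (\ref{eq:err}), for each $\ell$, $i$ and $x\in\cO_\ell$,
\[
|(\hat\theta_{\ell,i}-\theta_i)^\top x|\le\sqrt{\frac{648\lambda'}{n\nu N'_\ell}}+\frac{2\lambda'}{3N'_\ell}+\frac{\epsilon_\ell}2\le\epsilon_\ell
\]
except with probability $2e^{-\lambda'}$. Accounting for the pilots, all these bounds hold together with probability at least $1-\delta$. Assume that they do.

Only dominated arms are removed, so $\cO^*\subseteq\cO_\ell$ throughout. If $x\in\cO_{\ell+1}$ and $x'\in\cO^*$, then some $i$ has $\theta_i^\top(x'-x)\le4\epsilon_\ell$, and so $\mu_{x'}^i-\mu_x^i\le\epsilon_\ell$. The maximum defining $\Delta x$ is attained on $\cO^*$. Hence $\Delta x\le\epsilon_\ell$ on $\cO_{\ell+1}$, and stage $\ell$ has regret at most $2\epsilon_\ell t_\ell$ (trivially so for $\ell=1$). All stages together cost at most $\sqrt{\nu dT/m}\le\sqrt{\rho v_*dhT}$.

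If the test in item 4 succeeds, then no arm of $\cO_{\ell+1}$ dominates another. Every arm outside $\cO^*$ is dominated by one in $\cO^*\subseteq\cO_{\ell+1}$, so $\cO_{\ell+1}=\cO^*$ and no further regret is incurred. If Algorithm \ref{alg} is started instead, Theorem \ref{thm:main} applies to it. This proves (\ref{eq:main}) with probability at least $1-2\delta$.

Now let $\ell$ be the first index with $\epsilon_\ell<\gamma$, so that $\epsilon_\ell\ge\gamma/2$. Then
\[
\sum_{l\le\ell}2\epsilon_lt_l\le\frac{Cd\lambda'\Lambda^2}{\nu\gamma},\qquad
\sum_{l\le\ell}t_l\le\frac{Cd\lambda'\Lambda^2}{\nu\gamma^2}.
\]
Under the stated condition on $T$, we have $\ell\le H$ and the budget is not exceeded. So stage $\ell$ is run unless the test has already succeeded. Its survivors have gap below $\gamma$ and hence lie in $\cO^*$. For distinct survivors $x,x'$, some $i$ has $\theta_i^\top(x-x')\ge4\gamma>4\epsilon_\ell$. The test therefore succeeds.

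(b) In instance $P$, all means of $e_1$ equal $1/2+\gamma$ and all means of $e_2$ equal $1/2$. Instance $P'$ is the same, except that the first mean of $e_2$ is $1/2+2\gamma$. Both have $\|\theta_i\|\le1$, since $\gamma\le1/10$. In $P'$ both arms are Pareto optimal and the margin is $\gamma$.

Let $N$ be the number of pulls of $e_2$. In $P$ this arm has gap $\gamma$, so $\E_PN\le\Gamma\sqrt{T/m}/\gamma$. The divergence between the laws of the two histories is
\[
\mathrm{KL}(P\,\|\,P')=-\tfrac12\log(1-16\gamma^2)\,\E_PN\le16\gamma^2\,\E_PN\le16\Gamma\gamma\sqrt{T/m}.
\]
Pinsker's inequality gives $\E_{P'}[N/T]\le\E_P[N/T]+\sqrt{\mathrm{KL}(P\,\|\,P')/2}$, which is the claim. \qed

\section{Conclusion and Future Work}
For fixed model constants, the minimax Pareto regret of MOGLB is $\min\{T,d\sqrt{\rho T/m}+d\}$ up to logarithmic factors, and it can be attained without knowing $\rho$. The single-objective rate is tight only when $\rho$ is comparable to $m$. The same estimator makes the lower-order term linear in $d$ on finite arm sets.

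Our contribution is theoretical. We have run no experiments, the constants are large, and we have not optimized the computation of spanners. Unlike the method of \citet{lu2019}, ours takes the horizon as an input and relies on repeated pulls from a fixed arm set. It remains open whether the same bound holds for changing arm sets, and what the best dependence on $\kappa$ is in the lower-order term.

\end{document}
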